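# Acceleration Without Memory: Barriers for One-Step Gradient Methods and an Infinite-Dimensional Exception

Claude

*Autonomous unpublished manuscript*

***Abstract*— Romero, Benosman and Pappas ask for one-step methods $x_{k+1}=F(x_k,\nabla f(x_k))$ whose rates bridge convexity and strong convexity, and they bound the rate of gradient descent by a "desingularizing energy". We study how far other maps $F$ can improve their bounds for $L$-smooth convex functions on a Hilbert space. In finite dimension, no semialgebraic or o-minimal map guarantees a better $k$-step reduction of the optimality gap on $\mu$-strongly convex functions than $\big(\frac{L-\mu}{L+\mu}\big)^{2k}$, which gradient descent attains. Under a regularity assumption on the desingularizing function, the energy bound is optimal up to an explicit constant among convergent continuous maps that preserve a line. It is also optimal up to a constant, along a sequence of accuracy levels, among stable translation-invariant maps. However, lack of memory alone does not prevent acceleration. On every infinite-dimensional Hilbert space we construct a continuous map, depending on $L$ and the desingularizing function, that attains accelerated rates from every starting point. It improves $k^{-p/(p-2)}$ to $k^{-2p/(p-2)}$.**

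## I. Introduction

The simplest optimization algorithms are static feedback laws: they read the current point and its gradient, and return the next point. Accelerated algorithms usually keep something more, such as a momentum vector or an iteration counter. It is natural to ask whether this extra state is necessary.

The question is raised by Problem 1 of Romero, Benosman and Pappas [1], which asks specifically for a *one-step* method

$$x_{k+1}=F(x_k,\nabla f(x_k)).\tag{1}$$

For $L$-smooth functions in the Euclidean norm, their solution is gradient descent (GD). Under the Kurdyka–Łojasiewicz (KŁ) inequality with desingularizing function $\varphi$, their Theorem 2 shows that GD reduces the optimality gap from $\Delta$ to $\varepsilon$ once $k\ge 2L\,E(\varepsilon,\Delta)$, where

$$E(\varepsilon,\Delta)=\int_\varepsilon^\Delta \varphi'(t)^2\,dt .$$

On convex functions, methods with memory are much faster, so oracle lower bounds cannot show that GD is the best method of the form (1). Moreover, $F$ may be nonlinear, may depend on the position, and may take long steps that temporarily increase $f$.

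### Related Work

The closest lower bound is due to Arjevani, Shalev-Shwartz and Shamir [2]. They obtain the contraction factor $\frac{L-\mu}{L+\mu}$ for stationary one-step methods that act linearly on quadratics, with a scalar or diagonal inversion matrix. Our bounds do not assume linearity or differentiability.

With an iteration counter, step sizes alone accelerate GD [3], and nearly matching lower bounds are known for predetermined schedules [4]. Those bounds do not cover state-dependent steps. Without convexity, GD is optimal among first-order methods under Polyak–Łojasiewicz conditions [5], [6]. With convexity, restarted momentum methods accelerate [7], [8]. The rates of our accelerated map are the rates of those methods, and our contribution is to attain them in the form (1).

We borrow three ideas. Periodic orbits are a classical obstruction to convergence on the line [9], and they were used in [10] to rule out acceleration of the heavy-ball method. Velocity-dependent friction is studied in continuous time in [11]. Making room in the tail of a vector is a standard device of infinite-dimensional topology [12].

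### Contributions

All results concern $L$-smooth convex functions on a Hilbert space. Those involving $\varphi$ use Assumption 1 below, and the lower bounds among them concern stable, convergent methods.

- Among *tame* maps on $\mathbb R^d$, which include all semialgebraic maps, tuned GD is exactly optimal for strongly convex functions at every $k$ (Theorem 1). Tame maps also cannot improve the sublinear exponent of [1] (Theorem 2).
- Continuous maps that preserve one line need at least $\frac{L-2\mu}{4}E(\varepsilon,\Delta)$ steps (Theorem 3). This covers every continuous step-size rule $h(x,\nabla f(x))$.
- Translation-invariant maps, with no regularity at all, need order $L\,E(\delta/2,\delta)$ steps to halve the gap, along a sequence $\delta\to0$ (Theorem 4).
- In infinite dimension, a continuous one-step map accelerates from every starting point (Theorem 5).

## II. Problem Formulation

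Let $\mathcal X\neq\{0\}$ be a real Hilbert space. We write $\mathcal F_{\mu,L}$ for the $L$-smooth, $\mu$-strongly convex functions on $\mathcal X$, and put $\kappa=L/\mu$.

**Assumption 1.** We have $\varphi=\psi^{-1}$, where $\psi\in C^1[0,\infty)$, $\psi(0)=\psi'(0)=0$, and $\psi'>0$ on $(0,\infty)$. The derivative $\psi'$ is $\mu$-Lipschitz with $\mu<L/2$. The ratio $\psi'(s)/s$ is nondecreasing, and $\psi'(s)/s^{p-1}$ is nonincreasing for some $p\ge2$.

The main examples are $\psi(s)=\mu s^2/2$ and $\psi'(s)=\frac{\mu}{p-1}\min\{s^{p-1},s\}$. Integrating the two monotonicity conditions gives

$$2\psi(s)\le s\psi'(s)\le p\,\psi(s).\tag{2}$$

Let $\mathcal K_\varphi$ consist of the convex $L$-smooth functions that have a minimizer and satisfy $\varphi'(f-f^\star)\|\nabla f\|\ge1$ wherever $f>f^\star$. Put $f_z(x)=\psi(\|x-z\|)$. We fix any class $\mathcal C$ with

$$\mathcal F_{L/2,L}\cup\{f_z:z\in\mathcal X\}\ \subseteq\ \mathcal C\ \subseteq\ \mathcal K_\varphi .$$

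By Lemma 1 below, we may take $\mathcal C=\mathcal K_\varphi$. When $\psi(s)=\mu s^2/2$, we may also take $\mathcal C=\mathcal F_{\mu,L}$. The worst-case gap of (1) is

$$R(k,\Delta)=\sup\{f(x_k)-f^\star:\ f\in\mathcal C,\ f(x_0)-f^\star\le\Delta\}.$$

**Definition 1.** The map $F$ is *admissible* if $R(k,\Delta)\to0$ as $k\to\infty$ for every $\Delta$, and $\sup_kR(k,\Delta)\to0$ as $\Delta\to0$.

Admissibility asks for convergence and stability, but not for descent.

**Definition 2.** The map $F$ is

- *tame* if $\mathcal X=\mathbb R^d$ and its graph is definable in an o-minimal expansion of the real field [13];
- *line-preserving* if there is an affine line $\Lambda$ such that $F(x,g)\in\Lambda$ whenever $x\in\Lambda$ and $g$ is zero or parallel to $\Lambda$;
- *translation-invariant* if $F(x,g)-x$ does not depend on $x$.

Any map built from finitely many arithmetic operations, comparisons, roots, exponentials and logarithms is tame [14]. Line-preserving maps include those with $F(x,g)\in\operatorname{span}\{x,g\}$. They also include maps on $\mathbb R^d$ that commute with coordinate permutations, which preserve the diagonal.

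**Problem 1.** Determine whether an admissible map can substantially improve on the iteration count $2L\,E(\varepsilon,\Delta)$.

In [1], the map depends only on the smoothness of $f$. We allow it to depend on $\varphi$ as well. This strengthens the lower bounds, and the accelerated map does use $\varphi$.

## III. Preliminaries

**Lemma 1.** *The class $\mathcal K_\varphi$ contains $\mathcal F_{\mu,L}$ and every $f_z$. Each $f\in\mathcal K_\varphi$ satisfies $\operatorname{dist}(x,\arg\min f)\le\varphi(f(x)-f^\star)$.*

*Proof.* Integrating $(\psi'^2)'\le2\mu\psi'$ gives $\psi'^2\le2\mu\psi$, that is, $1/\varphi'(\delta)\le\sqrt{2\mu\delta}$. Hence $\mu$-strong convexity implies the KŁ inequality. The convex function $f_z$ satisfies that inequality with equality. It is $\mu$-smooth because $\mu s^2/2-\psi(s)$ is convex and nondecreasing.

The distance bound is standard [15]. Along the gradient flow, $\frac{d}{dt}\varphi(f-f^\star)\le-\|\dot x\|$. The trajectory therefore has length at most $\varphi(f(x)-f^\star)$, and its limit is a stationary point. ∎

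**Lemma 2.** *For $c,e\in\mathcal X$ and $s>0$, the bump*

$$b(x)=\langle e,x-c\rangle\big(1-\|x-c\|^2/s^2\big)_+^2$$

*vanishes for $\|x-c\|\ge s$, satisfies $\nabla b(c)=e$, and has an $8\|e\|/s$-Lipschitz gradient.*

*Proof.* Put $u=(x-c)/s$. For $\|u\|<1$,

$$s\nabla^2b=-4(1-\|u\|^2)\big(e\otimes u+u\otimes e+\langle e,u\rangle I\big)+8\langle e,u\rangle\,u\otimes u .$$

This has norm at most $(12\|u\|-4\|u\|^3)\|e\|\le8\|e\|$. The gradient vanishes at $\|u\|=1$. ∎

The next two lemmas show that stability forces short steps somewhere, and that short steps are slow on flat functions.

**Lemma 3.** *Let $F$ be admissible and $z\in\mathcal X$. There are points $x\ne z$, arbitrarily close to $z$, such that*

$$\big\|g-\tfrac34L(x-z)\big\|\le\tfrac{L}{64}\|x-z\|\quad\Longrightarrow\quad\|F(x,g)-x\|\le4\|x-z\|.$$

*Proof.* Suppose that the implication fails at every $x$ with $0<\|x-z\|\le r_0$. Start at any such point $x_0$. Choose a violating vector $g_j$ at $x_j$, and set $x_{j+1}=F(x_j,g_j)$. Then $\|x_{j+1}-z\|>3\|x_j-z\|$, so we reach a first index $n$ with $\|x_n-z\|>r_0$.

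The closed balls of radius $\|x_j-z\|/2$ about $x_j$, for $j<n$, are disjoint and miss $z$. Add to $\frac38L\|x-z\|^2$ one bump in each ball, so that the gradient at $x_j$ becomes $g_j$. By Lemma 2, the sum of the bumps has an $L/4$-Lipschitz gradient.

The resulting function lies in $\mathcal F_{L/2,L}$, is minimized at $z$, and generates $x_0,\dots,x_n$. Its gap at $x_n$ is at least $Lr_0^2/4$, while its gap at $x_0$ can be arbitrarily small. This contradicts admissibility. ∎

**Lemma 4.** *Let $z\in\mathcal X$, $\|e\|=1$, $r,K>0$ and $0<\beta\le1$. Put $\gamma=\psi'(r)$ and $\delta=\psi(r)$. Suppose that $\|F(x,g)-x\|\le K\gamma/L$ whenever $\|x-z\|\le2r$ and $\|g-\gamma e\|\le\beta\gamma$. Then*

$$R(k,\delta)\ge\delta/2\qquad\text{for all }k\le\frac{\beta L}{2Kp^2}E(\delta/2,\delta).$$

*Proof.* Run $F$ on $f_z$ from $x_0=z+re$, and put $\eta=\beta/(2p)$. Suppose that $\|x-x_0\|\le\eta r$. Assumption 1 gives $|\psi'(\|x-z\|)-\gamma|\le2(p-1)\eta\gamma$, and the unit vector along $x-z$ is within $2\eta$ of $e$. Hence $\|\nabla f_z(x)-\gamma e\|\le\beta\gamma$. Also, $f_z(x)\ge\delta-\eta r\gamma\ge\delta/2$ by convexity and (2).

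By induction, $\|x_k-x_0\|\le\eta r$ for all $k\le\eta rL/(K\gamma)$. Finally, (2) gives $\varphi'(\delta/2)\le r/\delta\le p/\gamma$, so $E(\delta/2,\delta)\le r\varphi'(\delta/2)\le pr/\gamma$. ∎

For tame maps we use three facts from [13, Chs. 3–4]:

- A definable map is continuous on each cell of a suitable finite cell decomposition.
- The frontier $\overline A\setminus A$ of a nonempty definable set has smaller dimension than $A$.
- A definable set whose fibers over a base of dimension $m$ are all infinite has dimension at least $m+1$.

**Lemma 5.** *Let $h:\mathbb R^n\times(0,\infty)\to\mathbb R^m$ be bounded and definable. For almost every $a$, the limit of $h(a',t)$ as $(a',t)\to(a,0^+)$ exists.*

*Proof.* Let $C(a)$ be the set of cluster values, and take a cell decomposition adapted to $h$. Almost every $a$ lies in an open cell of $\mathbb R^n$. Above that cell, $h$ is continuous on a band $0<t<\xi(a')$, where $\xi$ is positive and continuous, or infinite. Thus $C(a)$ is a decreasing intersection of nonempty compact connected sets, so it is nonempty and connected.

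The definable set $\{(a,0,y):y\in C(a)\}$ lies in the frontier of the graph of $h$, so its dimension is at most $n$. Hence $C(a)$ is finite outside a set of dimension less than $n$. It is therefore a single point almost everywhere. ∎

## IV. Main Results

### A. Tame Methods

A tame method becomes homogeneous and translation-invariant when we zoom in at a typical point. To make this precise, apply Lemma 5 to $(x-F(x,tg))/t$, followed by the stereographic embedding of $\mathbb R^d\cup\{\infty\}$ in $\mathbb R^{d+1}$. By Fubini's theorem, there is a point $z$ such that

$$G(g)=\lim_{(x,g',t)\to(z,g,0^+)}\frac{x-F(x,tg')}{t}\ \in\ \mathbb R^d\cup\{\infty\}\tag{3}$$

exists for almost every $g$. Call such $g$ *regular*. Regular vectors form a dense cone, and $G(sg)=sG(g)$ for $s>0$.

**Theorem 1.** *Let $0<\mu<L$ and let $F$ be tame. Suppose that finite constants $c_k$ satisfy*

$$f(x_k)-f^\star\le c_k\,(f(x_0)-f^\star)\tag{4}$$

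*for all $k\ge1$, $f\in\mathcal F_{\mu,L}$ and $x_0$. Then $c_k\ge\rho^{2k}$ for every $k\ge 1$, where $\rho=\frac{L-\mu}{L+\mu}$.*

GD with step $2/(L+\mu)$ satisfies (4) with $c_k=\rho^{2k}$ [16], so the bound is exact.

*Proof.* Apply (4), with $k=1$, to the quadratic with Hessian $LI$ and gradient $g$ at $x$. This gives

$$\|F(x,g)-x\|\le(1+\sqrt{c_1})\|g\|/L .\tag{5}$$

In particular, $G$ is finite at regular vectors.

Next, let $f\in\mathcal F_{\mu,L}$ have minimum value $0$ at the origin. Suppose that

$$\xi_{j+1}=\xi_j-G(\nabla f(\xi_j)),\qquad 0\le j<k,$$

with all these gradients regular. Run $F$ on $t^2f((x-z)/t)\in\mathcal F_{\mu,L}$ from $z+t\xi_0$. By (3) and induction, $(x_j-z)/t\to\xi_j$ as $t\to0$. Therefore $f(\xi_k)\le c_kf(\xi_0)$. We now distinguish two cases.

*Case 1: some regular $g\ne0$ satisfies $\|g-LG(g)\|\le\rho\|g\|$.* Write $u=G(g)\neq0$ and $w=(1-\rho)g$. The vector $Lu$ lies in the ball whose diameter joins $w$ to $(1+\rho)g=\kappa w$. Equivalently, $\langle w-Lu,w-\mu u\rangle\le0$, or

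$$\big\|w-\tfrac{L+\mu}{2}u\big\|\le\tfrac{L-\mu}{2}\|u\|.$$

Two vectors of equal length are exchanged by a symmetric orthogonal matrix. Hence there is a symmetric $S$ with $\|S\|\le\frac{L-\mu}{2}$ such that $A=\frac{L+\mu}{2}I+S$ satisfies $Au=w$.

Take $f(\xi)=\frac12\langle A\xi,\xi\rangle$ and $\xi_0=A^{-1}g$. By homogeneity, the gradients are $\rho^jg$, so $\xi_j=\rho^j\xi_0$. Thus $c_k\ge\rho^{2k}$.

*Case 2: every regular $g\neq0$ satisfies $\|g-LG(g)\|>\rho\|g\|$.* Fix $\theta>0$ with $4\theta<\rho$ and $(1-2\theta)L\ge\mu$. Start with $f=\frac{(1-\theta)L}{2}\|\xi\|^2$ and any $\xi_0\ne0$.

Whenever $\xi_j$, for $j<k$, is a point not visited before, add a bump that makes $\nabla f(\xi_j)$ regular. Choose its support to miss the origin and the earlier points. Since regular vectors are dense, its gradient can be made $\theta L/k$-Lipschitz.

Throughout this construction, $f\in\mathcal F_{(1-2\theta)L,L}$ and $\|\nabla f(\xi)-L\xi\|\le2\theta L\|\xi\|$. With $g_j=\nabla f(\xi_j)$, we obtain

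$$\|\xi_{j+1}\|\ge\|g_j/L-G(g_j)\|-2\theta\|\xi_j\|\ge(\rho-4\theta)\|\xi_j\|>0 .$$

Hence $c_k\ge(1-2\theta)(\rho-4\theta)^{2k}$. Let $\theta\to0$. ∎

For general $\varphi$, admissibility suffices in place of (4).

**Theorem 2.** *Under Assumption 1, let $F$ be tame and admissible. There are $c,\delta_0>0$, depending on $F$, $L$ and $\varphi$, such that $R(k,\delta)\ge\delta/2$ whenever $0<\delta<\delta_0$ and $k\le cL\,E(\delta/2,\delta)$.*

*Proof.* Take $z$ as in (3) and points $x_j\to z$ from Lemma 3. Put $t_j=\|x_j-z\|$. After passing to a subsequence, $(x_j-z)/t_j$ converges to a unit vector $\xi$. Choose a regular $g$ with $\|g-\frac34L\xi\|<L/64$. For large $j$ we have $\|F(x_j,t_jg)-x_j\|\le4t_j$, so $\|G(g)\|\le4$.

By (3), there is $\beta\in(0,1]$ such that $\|F(x,tg')-x\|\le5t$ whenever $\|x-z\|\le\beta$, $\|g'-g\|\le\beta\|g\|$ and $t\le\beta$. Since $\|g\|\ge L/2$, Lemma 4 applies for all small $r$, with $e=g/\|g\|$ and $K=10$. ∎

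### B. Methods With a Symmetry

We now drop tameness and allow any dimension.

**Theorem 3.** *Under Assumption 1, let $F$ be admissible, continuous and line-preserving. If $0<\varepsilon<\Delta$ and $R(k,\Delta)\le\varepsilon$, then*

$$k\ge\frac{L-2\mu}{4}\,E(\varepsilon,\Delta).$$

Thus the count $2L\,E(\varepsilon,\Delta)$ of [1] can be improved by at most the factor $8L/(L-2\mu)$ within this class. The proof shows that a method cannot cross the same segment quickly in both directions.

*Proof.* Identify the preserved line with $\mathbb R$. We use only radial functions centered on this line, so we may regard $F$ as a continuous map from $\mathbb R^2$ to $\mathbb R$.

*Step 1: one of the two directions is slow.* Let $\lambda\in[L/2,L]$ and $z\in\mathbb R$. All orbits of $T(x)=F(x,\lambda(x-z))$ converge to $z$, so $T(z)=z$.

For $m\in\{1,2\}$, the function $T^m(x)-x$ has no zero on $(-\infty,z)$. It cannot be negative throughout that interval, since orbits would then move away from $z$. Therefore $T^m(x)>x$ for $x<z$, and symmetrically $T^m(x)<x$ for $x>z$. In particular, $F(x,0)=x$ and $F(x,\gamma)<x<F(x,-\gamma)$ for $\gamma>0$.

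We claim that for all $x$ and $\gamma>0$, with $\ell=2\gamma/L$,

$$F(x,-\gamma)<x+\ell\qquad\text{or}\qquad F(x+\ell,\gamma)>x .\tag{6}$$

If the first inequality fails, continuity gives $\gamma'\in(0,\gamma]$ with $F(x,-\gamma')=x+\ell$. Take $\lambda=(\gamma+\gamma')/\ell\in[L/2,L]$ and $z=x+\gamma'/\lambda$. Then $F(x+\ell,\gamma)=T^2(x)>x$, which proves (6).

*Step 2: slow points cannot be skipped.* Put $r_0=\varphi(\Delta)$, $r_1=\varphi(\varepsilon)$ and $\ell(r)=2\psi'(r)/L$. On $f_z$, an iterate at distance $r$ to the left or right of $z$ moves to the signed distance

$$S_z^-(r)=z-F(z-r,-\psi'(r)),\qquad S_z^+(r)=F(z+r,\psi'(r))-z ,$$

respectively. Define the slow sets

$$P_z^\pm=\{r\in(r_1,r_0]:S_z^\pm(r)>r-\ell(r)\}.$$

Fix $z$ and a sign, and omit them from the notation. Set $m_0=r_0$ and $m_{j+1}=\max_{[0,m_j]}S$. Since $S(0)=0$ and $S(r)\le r$, the sequence $m_j$ is nonnegative and nonincreasing, and $S([0,m_j])\supseteq[0,m_{j+1}]$. Choosing preimages backwards gives a $k$-step trajectory that starts within distance $r_0$ of $z$ and ends at distance $m_k$. Hence $m_k\le r_1$.

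Suppose that $P\cap(m_{j+1},m_j]$ is nonempty, and let $s$ be its infimum. Every $r$ in this set satisfies $r-\ell(r)<S(r)\le m_{j+1}\le s$. Since $\ell$ is $2\mu/L$-Lipschitz, it follows that $r-s\le\ell(s)L/(L-2\mu)$. Also, $\ell(r)\ge\ell(s)$. Summing over $j<k$ gives

$$\int_{P_z^\pm}\frac{dr}{\ell(r)}\le\frac{kL}{L-2\mu}.\tag{7}$$

*Step 3: average over the minimizer.* Fix $r\in(r_1,r_0]$ and apply (6) with $x=z-r$ and $\gamma=\psi'(r)$. It says that $r\in P_z^-$ or $r\in P^+_{z-2r+\ell(r)}$. Since $0\le\ell(r)\le r$, for every $Z>0$ we have

$$\int_{-Z-2r_0}^{Z+2r_0}\big(\mathbf 1_{P_z^-}(r)+\mathbf 1_{P_z^+}(r)\big)\,dz\ge2Z .$$

Integrate against $dr/\ell(r)$, use (7), divide by $2Z$, and let $Z\to\infty$. This yields

$$\frac{2kL}{L-2\mu}\ge\int_{r_1}^{r_0}\frac{dr}{\ell(r)}=\frac L2E(\varepsilon,\Delta),$$

where the equality follows by substituting $r=\varphi(t)$. ∎

Translation invariance gives a barrier even for nonmeasurable maps.

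**Theorem 4.** *Under Assumption 1, let $F$ be admissible and translation-invariant. There is a sequence of positive gaps $\delta_j\to0$ such that*

$$R(k,\delta_j)\ge\delta_j/2\qquad\text{for all }k\le\frac{L}{512p^2}E(\delta_j/2,\delta_j).$$

*Proof.* Take points $x_j\to0$ from Lemma 3 with $z=0$. Define $r_j$ by $\psi'(r_j)=\frac34L\|x_j\|$, and put $\delta_j=\psi(r_j)$. By translation invariance, the step bound at $x_j$ holds at every point. Apply Lemma 4 with $e=x_j/\|x_j\|$, $\beta=1/48$ and $K=16/3$. ∎

### C. A Continuous Accelerated Method

The preceding results might suggest that continuity alone rules out acceleration. In infinite dimension it does not.

By (2), $\sqrt t/\varphi(t)$ is nondecreasing. Hence $t/\varphi(t)$, extended by $0$ at $t=0$, is an increasing homeomorphism of $[0,\infty)$. Let $B$ be its inverse. Convexity and Lemma 1 give $f-f^\star\le\|\nabla f\|\,\varphi(f-f^\star)$, so

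$$f(x)-f^\star\le B(\|\nabla f(x)\|)\qquad(f\in\mathcal K_\varphi).\tag{8}$$

**Theorem 5.** *Under Assumption 1, let $\mathcal X$ be infinite-dimensional. There is a continuous admissible map $F:\mathcal X\times\mathcal X\to\mathcal X$, depending only on $L$ and $\varphi$, with the following property. Put $\hat\Delta=4B(\sqrt{2L\Delta})$. Then $R(k,\Delta)\le\hat\Delta$ for all $k$, and for $0<\varepsilon<\hat\Delta$,*

$$R(k,\Delta)\le\varepsilon\qquad\text{whenever}\qquad k>371\sqrt L\int_{\varepsilon/2}^{\hat\Delta}\frac{\varphi(t)}{t^{3/2}}\,dt .\tag{9}$$

The construction stores a momentum vector in an arbitrarily small perturbation of the iterate.

**Proposition 1.** *If $\mathcal X$ is infinite-dimensional, there are continuous maps $\mathsf W:\mathcal X^2\times(0,\infty)\to\mathcal X$ and $\mathsf R:\mathcal X\times(0,\infty)\to\mathcal X$ such that*

$$\|\mathsf W(x,v,r)-x\|\le2r,\qquad \mathsf R(\mathsf W(x,v,r),s)=v\quad\text{for all }0<s\le r .$$

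*Proof.* Identify $\mathcal X$ isometrically with $L^2((0,\infty);\mathbb R\oplus\mathcal X)$, which has the same Hilbert dimension. Let $N_x(t)=\|x\mathbf 1_{(t,\infty)}\|$. This function of $t$ is continuous, nonincreasing and tends to zero. Moreover, $\sup_t|N_x(t)-N_{x'}(t)|\le\|x-x'\|$.

Let $\tau\ge0$ solve $N_x(\tau)=r\tau/(1+\tau)$. The right side is strictly increasing, so $\tau$ is unique and depends continuously on $(x,r)$. Put $w=(1,v)$ and $T=\|w\|^2/2$, and define

$$\mathsf W(x,v,r)(t)=\begin{cases}x(t),&t<\tau,\\[2pt] \frac rT e^{-(t-\tau)/T}\,w,&t\ge\tau.\end{cases}$$

This map is continuous into $L^2$. The removed tail has norm at most $r$ and the new tail has norm $r$, which proves the distance bound.

Choose a continuous $\chi\ge0$ supported in $[1/2,1]$ with $\int\chi(u)\,du/u=1$. Let $\mathsf R(x,s)$ be the $\mathcal X$-component of

$$\int_0^\infty\frac{\chi(N_x(t)/s)}{N_x(t)}\,x(t)\,dt,$$

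where the scalar weight is zero when $N_x(t)=0$. Near any $(x,s)$, the weights vanish outside a fixed bounded interval and vary continuously in the uniform norm. Hence $\mathsf R$ is continuous.

Finally, let $y=\mathsf W(x,v,r)$ and $s\le r$. For $t<\tau$ we have $N_y(t)\ge s$, so the weight vanishes. For $t\ge\tau$ we have $N_y(t)=re^{-(t-\tau)/T}$ and $y(t)/N_y(t)=w/T$. The substitution $u=N_y(t)/s$ shows that the integral equals $w$. ∎

Storage alone is not enough, because an arbitrary starting point decodes to an arbitrary momentum. We therefore need a continuous momentum rule that requires no initialization, counter or restart.

*Proof of Theorem 5.* Dividing $f$ and $\psi$ by $L$, we may assume $L=1$. Put $a(t)=\sqrt t/\varphi(t)$. This function is nondecreasing, and $a\le1/2$ because $\psi(s)\le s^2/4$.

*Step 1: the map.* Define the continuous braking map

$$Q(u,\gamma)=\min\Big\{\big(1-a(\|u\|^2)\big)\|u\|,\ \sqrt{B(\gamma)}\Big\}\frac{u}{\|u\|},\qquad Q(0,\gamma)=0,$$

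and put $\Gamma(\gamma)=2\gamma+\sqrt{B(\gamma)}$. Set $F(x,0)=x$. For $\gamma=\|g\|>0$, set

$$v=\mathsf R\big(x,\Gamma^{-1}(\gamma)/20\big),\qquad v^+=Q(v-g/2,\gamma),$$

$$F(x,g)=\mathsf W\big(x-g/2+v^+,\ v^+,\ \gamma/20\big).$$

Then $\|F(x,g)-x\|\le0.6\gamma+\sqrt{B(\gamma)}$, so $F$ is continuous, including at $g=0$.

Fix $f\in\mathcal K_\varphi$ with $f^\star=0$, and write $g_k=\nabla f(x_k)$. Smoothness gives $\|g_{k+1}\|\le\Gamma(\|g_k\|)$. By Proposition 1, each step therefore reads exactly what the previous step wrote. Thus, for some $v_0$,

$$u_k=v_k-g_k/2,\qquad v_{k+1}=Q(u_k,\|g_k\|),\qquad x_{k+1}=x_k-g_k/2+v_{k+1}+\zeta_k,$$

where $\|\zeta_k\|\le\|g_k\|/10$. These relations remain valid when $g_k=0$, with $v_{k+1}=0$.

*Step 2: a decreasing energy.* Put $y_k=x_k-v_k$ and $V_k=f(y_k)+\|v_k\|^2$. Smoothness and convexity give

$$f(y_{k+1})\le f(x_k)-0.32\|g_k\|^2,\qquad f(x_k)\le f(y_k)+\langle g_k,v_k\rangle .\tag{10}$$

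Expanding $\|u_k\|^2$ shows that $f(y_{k+1})+\|u_k\|^2+0.07\|g_k\|^2\le V_k$. Let $I_k=\|u_k\|-\|v_{k+1}\|=\|u_k-v_{k+1}\|$. It follows that

$$D_k:=V_k-V_{k+1}\ge\|u_k\|I_k+0.07\|g_k\|^2 .\tag{11}$$

Whatever $v_0$ is, (8), (10) and the cap in $Q$ give $V_1\le2B(\|g_0\|)\le\hat\Delta/2$. Here we used $\|\nabla f\|^2\le2f$. The same inequality gives

$$f(x_k)\le f(y_k)+\tfrac12\|\nabla f(y_k)\|^2+\|v_k\|^2\le2V_k .$$

Together with (8) at $k=0$, this proves $R(k,\Delta)\le\hat\Delta$.

*Step 3: a bound on the remaining energy.* Let $n(x)$ be $x$ minus its projection onto $\arg\min f$. The map $n$ is nonexpansive, and $\langle\nabla f(x),n(x)\rangle\ge f(x)$. Lemma 1 gives$$\|n(x_k)\|\le\varphi(V_k)+\sqrt{V_k}\le\tfrac32\varphi(V_k).$$

Put $M_k=\langle n(x_k),v_k\rangle$. Then

$$\begin{aligned}M_{k+1}-M_k&=\langle n(x_{k+1})-n(x_k),v_{k+1}\rangle+\langle n(x_k),v_{k+1}-v_k\rangle\\&\le\big(\|v_{k+1}\|+0.6\|g_k\|\big)\|v_{k+1}\|-\tfrac12f(x_k)+\tfrac32\varphi(V_k)I_k .\end{aligned}$$

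Now use $f(x_k)\ge V_{k+1}-\|v_{k+1}\|^2$, Young's inequality and $\|v_{k+1}\|\le\|u_k\|$. We obtain

$$\tfrac12V_{k+1}\le M_k-M_{k+1}+2\|u_k\|^2+\tfrac32\varphi(V_k)I_k+0.18\|g_k\|^2 .\tag{12}$$

*Step 4: the time to halve the energy.* Suppose that $h\ge V_m\ge\dots\ge V_{m+N}>h/2$, and put $\alpha=a(h)$, so that $\varphi(h)=\sqrt h/\alpha$. For $m\le k<m+N$ we have $\|u_k\|^2\le h$. There are two cases.

If $\|u_k\|<\sqrt h/16$, the cap in $Q$ is inactive. Otherwise (8) and (10) would give $\|v_{k+1}\|^2\ge f(y_{k+1})$, and hence $V_{k+1}\le2\|u_k\|^2<h/2$. Therefore $I_k\le\alpha\sqrt h/16$, and

$$2\|u_k\|^2+\tfrac32\varphi(h)I_k\le h/8 .$$

If $\|u_k\|\ge\sqrt h/16$, then $a(\|u_k\|^2)\ge\|u_k\|/\varphi(h)\ge\alpha/16$. Since $I_k\ge a(\|u_k\|^2)\|u_k\|$, inequality (11) bounds both $\|u_k\|^2$ and $\varphi(h)I_k$ by $16D_k/\alpha$. Thus

$$2\|u_k\|^2+\tfrac32\varphi(h)I_k\le56D_k/\alpha .$$

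In both cases, $0.18\|g_k\|^2\le2D_k/\alpha$. Substitution in (12) gives

$$h/8\le M_k-M_{k+1}+58D_k/\alpha .$$

Sum over $k$, using $|M_k|\le3h/(2\alpha)$ and $\sum D_k\le h/2$. The result is $N\le256/\alpha$. Hence the number of indices with $V_k\in(h/2,h]$ is at most

$$\frac{257}{a(h)}\le\frac{257}{\log2}\int_{h/2}^h\frac{\varphi(t)}{t^{3/2}}\,dt .$$

Sum over the levels $h=\varepsilon,2\varepsilon,4\varepsilon,\dots$ that are smaller than $\hat\Delta$. Since $V_k$ is nonincreasing and $257/\log2<371$, the condition in (9) implies $V_k\le\varepsilon/2$, and so $f(x_k)\le\varepsilon$. Admissibility follows from the two bounds just proved. ∎

**Example 1.** Take $\mathcal C=\mathcal F_{\mu,L}$ with $\kappa>2$. Then $B(\gamma)=2\gamma^2/\mu$ and $\hat\Delta=16\kappa\Delta$, so the continuous map of Theorem 5 satisfies

$$R(k,\Delta)\le32\kappa\,e^{-k/(525\sqrt\kappa)}\,\Delta .$$

In contrast, every map covered by Theorem 3 has $R(k,\Delta)\ge e^{-8k/(\kappa-2)}\Delta$.

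The order $1/\sqrt\kappa$ in the exponent is optimal even for methods with memory [17]. A prefactor of order $\kappa$ is unavoidable for one-step methods. Indeed, (5) does not use tameness. Applied to $\frac\mu2\|x\|^2$, it gives

$$c_k\ge\big(1-(1+\sqrt{c_1})/\kappa\big)_+^{2k},$$

so an accelerated exponent requires $c_1=\Omega(\kappa)$.

**Corollary 1.** *Under Assumption 1, suppose that $\psi(s)$ is proportional to $s^p$ near zero, with $p>2$. Fix $\Delta>0$.*

1. *An admissible map that is tame, or continuous and line-preserving, has $R(k,\Delta)=\Omega(k^{-p/(p-2)})$.*
2. *An admissible translation-invariant map has $\limsup_kk^{p/(p-2)}R(k,\Delta)>0$.*
3. *In infinite dimension, a continuous admissible map has $R(k,\Delta)=O(k^{-2p/(p-2)})$.*

*Proof.* As $\delta\to0$, both $E(\delta/2,\delta)$ and $E(\delta,\Delta)$ have order $\delta^{-(p-2)/p}$. The integral in (9) has order $\varepsilon^{-(p-2)/(2p)}$. Apply Theorems 2–5 and the monotonicity of $R(k,\cdot)$. ∎

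The exponent in the first two statements is that of [1, Corollary 1].

**Remark 1.** Proposition 1 is false in $\mathbb R^d$. By Brouwer's theorem, $x\mapsto\mathsf W(x,v,r)$ would be onto, so $\mathsf R(\cdot,r)$ would be identically $v$ for every $v$.

Without continuity, the construction works in every finite dimension. Let $\mathsf R(\cdot,s)$ be a fixed surjection onto $\mathbb R^d$ that is constant on cosets of $\mathbb Q^d$. Its fibers are dense, so $\mathsf W$ can select a nearby point of the required fiber. Thus tameness cannot be dropped from Theorems 1 and 2. Taking $d=1$ shows that continuity cannot be dropped from Theorem 3.

## V. Conclusion and Future Work

For smooth convex functions on a Hilbert space, we found three separate obstructions to accelerating the one-step methods of [1]: tameness, continuity with an invariant line, and translation invariance. The first gives the exact optimal contraction factor under strong convexity. The second shows that the desingularizing energy gives the correct iteration count up to a constant at all accuracies. In infinite dimension, a continuous map avoids all three obstructions and accelerates. That map is an existence result, and we do not claim that it is robust to rounding.

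We have not settled whether a continuous map on $\mathbb R^d$, with $2\le d<\infty$, can accelerate when it is neither tame, line-preserving nor translation-invariant. Other open questions are whether Theorem 4 holds at every small gap, and how the results extend to the nonquadratic moduli of smoothness and the Banach spaces considered in [1].
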